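# How Many Labels Does Quantification Need? Efficiency and Sharp Thresholds with Several Test Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantification is the task of estimating class prevalences in unlabeled data from a labeled sample with the same class-conditional distributions. Labels are the expensive input, so how accurately can we quantify with $n$ labels per class and plentiful unlabeled data? For one test set and overlapping classes, the efficiency bound of Chow [2022] gives the order $n^{-1/2}$. We show that the answer changes when there are $B$ test sets with different unknown prevalences.

We make three contributions. First, we derive the joint efficiency bound and attain it without smoothness or overlap conditions. Second, we study the smallest diameter of a confidence set that is valid under label shift alone. If each class has a region of its own and the prevalences are generic, this diameter has order $N^{-1/2}+\sqrt{\omega/n}+1/n$, where $N$ is the size of a test set and $\omega$ is the best top-$B$ classification error. Third, we determine exactly when one procedure reaches the rate $1/n$ whatever the shape of the classes. If each covariate value is compatible with at most $s$ of $K>2s$ classes, then generically $2s$ test sets are necessary and sufficient. With $s$ to $2s-1$ test sets the error is $o(n^{-1/2})$, but by an arbitrarily small margin. With fewer than $s$, even a procedure tailored to the truth can be held to $n^{-1/2}$.

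## 1 Introduction

Under **label shift**, class prevalences change between populations while the distribution of the covariates within each class stays fixed. A **quantifier** estimates the prevalences in an unlabeled **test set** with the help of a labeled **train set**. One train set usually serves many test sets, such as different regions or weeks. Unlabeled data from the training population is a further test set. It is standard to treat each test set separately.

A diagnostic example shows what this can lose. A reading is "healthy", "sick" or "inconclusive". Conclusive readings happen to be correct, and they occur with unknown probability $a_1$ for healthy patients and $a_2$ for sick ones. In any population, the frequencies $q$ of the readings satisfy
$$q(\text{healthy})/a_1+q(\text{sick})/a_2=1.$$
One population gives one equation in two unknowns. The rest must come from labeled patients, with error of order $n^{-1/2}$. Two populations with different prevalences determine both unknowns. The labeled patients then only have to confirm that conclusive readings are correct, and $n$ patients without a mistake confirm this to order $1/n$.

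Our objective is to find how far this effect extends, especially when there are far fewer test sets than classes. Section 2 describes two procedures, Section 3 gives the theory, and Section 4 works through an example. Supporting proofs are in the Appendix.

### 1.1 Existing Quantifiers

The classical quantifiers adjust a classifier's counts [Forman, 2008; Lipton et al., 2018] or maximize a plug-in likelihood [Saerens et al., 2002]. For one test set, Hall and Titterington [1984] obtained a nonparametric Cramér–Rao bound through multinomial approximations, and Vaz et al. [2019] proved a minimax lower bound of order $n^{-1/2}$ for the error. Chow [2022] gave the efficiency bound in closed form. His SELSE quantifier attains it for arbitrarily unbalanced sample sizes, assuming that the classes overlap and that a score function lies in a class of controlled complexity. He also identified the limiting problem in which the test mixture is known and only the classes are sampled, which is our starting point. Later work includes Tian et al. [2023] and Lee et al. [2025] on efficiency, and Li et al. [2026] on confidence regions. All of these concern one test set.

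A separate literature uses several mixtures and no labels. An early example is the two-population design of Hui and Walter [1980]. Katz-Samuels et al. [2019], Roberts et al. [2022] and de la Fuente and Thaler [2026] identify the classes under purity assumptions, with at least as many mixtures as classes. Fan et al. [2026] give rates for the class densities. These guarantees depend on structural assumptions that unlabeled data cannot check. In our setting, structure affects the size of a confidence set but never its validity.

### 1.2 Our Contribution

Theorem 3.1 gives the efficiency bound for any number of test sets and attains it at every identifiable instance. Theorem 3.5 gives the best finite-sample accuracy at a single instance. Our main result, Theorem 3.6, divides all prevalence matrices into three regimes according to the sign patterns of their null vectors. To our knowledge, these are the first results on what labels cost when test sets are analyzed jointly.

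We borrow several ideas. Roberts et al. [2022] observed that a classifier trained to tell the test sets apart maps a pure region to a single point. Unique sparse decoding comes from Donoho and Elad [2003], and its use with fewer mixtures than sources from sparse component analysis [Georgiev et al., 2005]. Our confidence sets invert moment equations in the manner of Anderson and Rubin [1949]. Our slow-rate construction follows the multiscale idea of Ritov and Bickel [1990].

## 2 Methodology

We first fix notation and identify the optimal moment equation. We then describe a quantifier and a confidence set.

### 2.1 Notation

The covariate space $\mathcal X$ is standard Borel. There are $K\ge2$ classes and $B\ge1$ test sets. An **instance** $P=(\Pi,p)$ consists of:

- linearly independent probability densities $p=(p_1,\dots,p_K)^\top$ with respect to some dominating measure;
- a $B\times K$ matrix $\Pi$ with positive entries and unit row sums.

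We write $\pi_y\in\mathbb R^B$ for column $y$ of $\Pi$, and $\xi>0$ for a lower bound on its entries. The test mixtures are $q=\Pi p$, and $\bar q=\sum_bq_b$. We observe $n_y$ points from each $p_y$ and $N_b$ points from each $q_b$, all independent.

Expectations are $\mathbb E_y$ and $\mathbb E_{q_b}$, and hats denote sample averages. The norm $|\cdot|$ is Euclidean or Frobenius, and $|\cdot|_1$ is the $\ell_1$ norm.

A **list classifier** $S$ maps each $x$ to a subset of $[K]$. Its miss rate is
$$\operatorname{miss}(S)=\sum_y\mathbb P_y\big(y\notin S(X)\big).$$
It is **$a$-decisive** if $\mathbb P_y(S(X)=\{y\})\ge a$ for every $y$.

### 2.2 Matching Functions for Several Test Sets

Consider the target $\theta=\langle L,\Pi\rangle=\sum_yL_y^\top\pi_y$, where $L$ is a $B\times K$ matrix with columns $L_y$. For a bounded function $h:\mathcal X\to\mathbb R^B$ and a candidate matrix $\Pi'$, put
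$$T_h(\Pi')=\sum_b\widehat{\mathbb E}_{q_b}[h_b]-\sum_y\pi_y'^\top\widehat{\mathbb E}_y[h].$$
At the true $\Pi$, this has mean zero and variance
$$v(h)=\sum_b\frac{\operatorname{Var}_{q_b}[h_b]}{N_b}+\sum_y\frac{\operatorname{Var}_y[\pi_y^\top h]}{n_y}.\tag{1}$$
Call $h$ **admissible** for $L$ if it is bounded and $\mathbb E_y[h]=L_y$ for all $y$. Define $\bar L_b=\sum_y\pi_{by}L_{by}$ and
$$\Gamma_y=\operatorname{diag}_b\Big(\frac{\pi_{by}}{N_b}\Big)+\frac{\pi_y\pi_y^\top}{n_y},\qquad \Sigma(x)=\sum_yp_y(x)\Gamma_y,\qquad \mathcal I_{yz}=\int p_yp_z\Sigma^{-1}.$$
Integrals are over $\{\bar q>0\}$. The block matrix $\mathcal I=(\mathcal I_{yz})$ acts on $B\times K$ matrices by stacking their columns.

**Lemma 2.1 (Optimal Function).** *The minimum of $v$ over admissible functions is*
$$V(L)=\langle L,\mathcal I^{-1}L\rangle-\sum_yL_y^\top\Gamma_yL_y+\sum_{b,y}\frac{\pi_{by}(L_{by}-\bar L_b)^2}{N_b}.\tag{2}$$
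*It is attained by $h_L=\Sigma^{-1}\Lambda p$, where $\Lambda=\mathcal I^{-1}L$. Moreover, $V(L)$ is at least the last sum in (2).*

When $B=1$, the weights $\Gamma_y/\sum_z\Gamma_z$ form the vector $\gamma^\ast$ of Chow [2022], and (2) reduces to his bound.

Display (1) shows why more test sets help. Class $y$ contributes no training variance if $\pi_y^\top h$ is constant on its support. A scalar $h(x)$ can in general meet this requirement for only one of the classes present at $x$. A vector $h(x)$ can meet it for any list of classes whose columns are linearly independent.

### 2.3 A Concise Description of JLSE

Let $n$ be the smallest of the $B+K$ sample sizes. Fix nested partitions $\mathcal A_k$ that have at most $2^k$ cells and generate the Borel sets. List all their cells as $G_1,G_2,\dots$. The **pilot** computed from a data set is a row-stochastic minimizer of
$$\sum_b\sum_i2^{-i}\Big(\widehat{\mathbb P}_{q_b}(G_i)-\sum_y\pi'_{by}\widehat{\mathbb P}_y(G_i)\Big)^2.$$

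**Joint Label Shift Estimation (JLSE) Procedure**

**Step 1.** Set aside $m=\lfloor\sqrt n\rfloor$ points of every sample. Form $\widehat v$ by substituting their empirical distributions and their pilot into (1), keeping the denominators.

**Step 2.** Let $M=m^{1/10}$ and $k=\lfloor\frac15\log_2m\rfloor$. Using the same points, let $\widehat h$ minimize
$$n\widehat v(h)+M\sum_y\big|\widehat{\mathbb E}_y[h]-L_y\big|$$
over $\mathcal A_k$-measurable $h$ with $\|h\|_\infty\le M$.

**Step 3.** On the remaining points, compute the pilot $\widetilde\Pi$ and output
$$\widehat\theta=\sum_b\widehat{\mathbb E}_{q_b}[\widehat h_b]-\sum_y\widetilde\pi_y^\top\big(\widehat{\mathbb E}_y[\widehat h]-L_y\big).$$

### 2.4 A Concise Description of LACC

For confidence sets we take $n_y=n$ and $N_b=N\ge n$. We allow $N=\infty$, which means that $q$ is known and test averages are exact.

The procedure receives a **domain classifier** $\widehat\varphi$. This is an estimate of $\varphi=q/\bar q$, the conditional distribution of the test set that a point came from. It can be trained on separate unlabeled data, and we treat it as fixed. Its error is $\int|\widehat\varphi-\varphi|_1\,\bar q$. When $N=\infty$ we may take $\widehat\varphi=\varphi$. The other inputs are a list size $s$, a number $a\in(0,1)$ and a level $\alpha$.

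**List-Adjusted Classify & Count (LACC) Procedure**

Split every sample into four nearly equal parts, and use a new part in each step. If a step is undefined, output all row-stochastic matrices.

**Step 1.** Let $J$ be the least integer with $K(1-a/2)^J\le\alpha/8$. Make one candidate for each way of choosing a point $X_y$ among the first $J$ of every class, as follows.

- Let $\widehat D$ have columns $\widehat\varphi(X_1),\dots,\widehat\varphi(X_K)$.
- Let $\widehat\eta(x)$ be the lexicographically first minimizer of $|\widehat Dw-\widehat\varphi(x)|_1$ over $w\ge0$ with $|w|_1\le1$ and at most $s$ nonzero entries.
- Let $t\ge0$ be the least number such that, for every $y$, at least a fraction $a/2$ of the remaining class-$y$ points have $\widehat\eta_y\ge1-t$. Discard the candidate if $t\ge1/2$.
- Set $S(x)=\{y\}$ if $\widehat\eta_y(x)\ge1-t$, and $S(x)=\operatorname{supp}\widehat\eta(x)$ if there is no such $y$.

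**Step 2.** Keep the candidate $S$ that misses the fewest labels.

**Step 3.** Obtain $\widetilde\Pi$ by solving
$$\widehat{\mathbb P}_{q_b}(S=\{z\})=\sum_y\widetilde\pi_{by}\widehat{\mathbb P}_y(S=\{z\})\qquad\text{for all }b,z.$$
Put $\widetilde P_y(U)=\widehat{\mathbb P}_y(S=U\mid y\in S)$. For each of the $BK$ coordinate matrices $L=L^j$, define $h^j(x)=h_{S(x)}$ as follows. Set $h_\varnothing=0$. For $|U|\ge2$, let $h_U$ be the minimum-norm solution of
$$\widetilde\pi_y^\top h_U=\widetilde\pi_y^\top L_y\qquad(y\in U).\tag{3}$$
Then determine each $h_{\{y\}}$ from
$$\sum_{U\ni y}\widetilde P_y(U)\,h_U=L_y.\tag{4}$$

**Step 4.** Let $\ell=\log(4BK(B+K)/\alpha)$. For a function $f$ on a sample of size $k$, define
$$\operatorname{rad}(f)=\widehat{\operatorname{sd}}(f)\sqrt{2\ell/k}+5\ell\|f\|_\infty/(k-1),$$
where $\widehat{\operatorname{sd}}^2$ is the unbiased sample variance. Output
$$\mathcal C=\big\{\Pi':\ |T_{h^j}(\Pi')|\le W_j(\Pi')\text{ for all }j\big\},$$
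where $\Pi'$ ranges over row-stochastic matrices and
$$W_j(\Pi')=\sum_b\operatorname{rad}_{q_b}(h_b^j)+\sum_y\operatorname{rad}_y(\pi_y'^\top h^j).$$

Steps 3 and 4 can also be run with a list classifier trained elsewhere.

### 2.5 Auxiliary Proof

*Proof of Lemma 2.1.* We have
$$\Sigma\succeq\operatorname{diag}(q_b/N_b)\succeq\frac{\xi|p|_1}{\max_bN_b}\,I.\tag{5}$$
Hence $\mathcal I$ is finite, and every function $\Sigma^{-1}\Lambda p$ is bounded. The matrix $\mathcal I$ is positive definite because $\langle\Lambda,\mathcal I\Lambda\rangle=\int(\Lambda p)^\top\Sigma^{-1}\Lambda p$ and the $p_y$ are linearly independent.

For admissible $h$, the law of total variance gives
$$v(h)=\sum_y\mathbb E_y\big[(h-L_y)^\top\Gamma_y(h-L_y)\big]+\sum_{b,y}\frac{\pi_{by}(L_{by}-\bar L_b)^2}{N_b}.$$
The first sum is nonnegative and equals $\int h^\top\Sigma h-\sum_yL_y^\top\Gamma_yL_y$. The equation $\mathcal I\Lambda=L$ says that $h_L$ is admissible. Finally,
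$$\int(h-h_L)^\top\Sigma h_L=\sum_y\mathbb E_y[h-h_L]^\top\Lambda_y=0.$$
So $h_L$ minimizes $\int h^\top\Sigma h$, and the minimum is $\langle L,\Lambda\rangle$. ∎

## 3 Theoretical Results

We first show that JLSE is efficient. The training part of the bound can vanish, so we then move to finite samples, first for one instance and then for whole models.

### 3.1 Asymptotics of JLSE

Let the smallest sample size $n$ tend to infinity. Suppose that all ratios $n/n_y$ and $n/N_b$ converge, possibly to zero. Put $v_\infty(h)=\lim nv(h)$, and let $\mathsf V$ be the infimum of $v_\infty$ over admissible functions.

**Theorem 3.1 (Semiparametric Efficiency).** *At every instance, $nV(L)\to\mathsf V$ and JLSE satisfies*
$$\sqrt n(\widehat\theta-\theta)\xrightarrow{\ d\ }\mathcal N(0,\mathsf V).$$
*If $\max_bN_b=o(n^{3/2})$, which includes all fixed sample size ratios, then no quantifier has smaller local asymptotic minimax risk than $\mathcal N(0,\mathsf V)$ under any bowl-shaped loss.*

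### 3.2 Model Specification

From now on $n_y=n$, $N_b=N\in[n,\infty]$ and $\alpha\in(0,1/10]$. A confidence set is **honest** if it contains $\Pi$ with probability at least $1-\alpha$ at every instance, whatever $\widehat\varphi$ it is given. It has **accuracy $\varepsilon$ at $P$** if its diameter is at most $\varepsilon$ with probability at least $1-\alpha$ under $P$. Any point of such a set is within $\varepsilon$ of $\Pi$ with probability at least $1-2\alpha$.

Let $\varepsilon^\ast(P)$ be the infimum of the accuracies at $P$ of all honest sets, including sets designed with $P$ in mind.

Two indices of $\Pi$ will matter. Write $\nu=\nu^+-\nu^-$ for the positive and negative parts of a vector, and set
$$\operatorname{spark}(\Pi)=\min_{\Pi\nu=0,\ \nu\ne0}|\operatorname{supp}\nu|,\qquad \rho(\Pi)=\min_{\Pi\nu=0,\ \nu\ne0}\max\big(|\operatorname{supp}\nu^+|,|\operatorname{supp}\nu^-|\big).$$
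Both are infinite if $\Pi$ has rank $K$. Otherwise $\operatorname{spark}/2\le\rho<\operatorname{spark}$, since every nonzero null vector has entries of both signs.

Fix any prevalence matrix $\Pi^\circ$, a list size $s\le K$ and $a\in(0,1)$. By compactness, a small enough ball $\mathcal U$ of row-stochastic matrices around $\Pi^\circ$ has the following properties for some $\xi,\kappa>0$:

- All entries are at least $\xi$.
- If $s<\operatorname{spark}(\Pi^\circ)$, any $s$ columns have smallest singular value at least $\kappa$.
- If $s<\rho(\Pi^\circ)$, then $|\Pi\nu|_1\ge\kappa|\nu|_1$ for every $\nu$ with at most $s$ positive and at most $s$ negative entries.

The model $\mathcal P(s,a,\beta)$ consists of the instances with $\Pi\in\mathcal U$ that have some $a$-decisive list classifier with lists of size at most $s$ and miss rate at most $\beta$. That classifier is unknown and may be any measurable map. The model imposes no smoothness, dimension or margin condition.

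Below, $c$ and $C$ are small and large positive constants that may change between lines. They never depend on $n$, $N$, $\beta$, the densities or $\widehat\varphi$.

### 3.3 Intermediate Results

The first three lemmas analyze LACC from its last step to its first.

**Lemma 3.2 (Coverage and Diameter).** *Step 4 is honest for any bounded functions $h^j$ chosen independently of its data. Let $H=\max_j\|h^j\|_\infty$, and suppose that*
$$\tau:=\frac Hn+\max_{j,y}\Big(\big|\mathbb E_y[h^j]-L_y^j\big|+\sqrt{\operatorname{Tr}\operatorname{Var}_y[h^j]/n}\Big)\le c.$$
*Then, with probability at least $1-\alpha/4$,*
$$\operatorname{diam}\mathcal C\le C\Big(\max_j\sqrt{v(h^j)}+H/n\Big).$$
*The constants depend only on $B,K,\alpha$.*

**Lemma 3.3 (Matching Functions from Lists).** *Let $S$ be $a$-decisive with miss rate $e$, where $e+1/n\le c$. Suppose that the columns of $\Pi$ in each nonempty list have smallest singular value at least $\kappa$. Then, with probability at least $1-\alpha/2$, Steps 3 and 4 give*
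$$\operatorname{diam}\mathcal C\le C\big(N^{-1/2}+\sqrt{e/n}+1/n\big).$$
*The constants depend only on $B,K,\alpha,a,\kappa$.*

**Lemma 3.4 (Learning the Lists).** *Let $s<\rho(\Pi^\circ)$ and $P\in\mathcal P(s,a,\beta)$. Let $\widehat\varphi$ have error at most $\delta$, and suppose that $\zeta:=\beta+\delta+1/n\le c$. Then, with probability at least $1-\alpha/2$, Steps 1 and 2 return an $(a/4)$-decisive classifier with lists of size at most $s$ and miss rate at most $C\zeta$. The constants depend only on $\mathcal U,s,a,\alpha$.*

Next we describe $\varepsilon^\ast(P)$. Let $\varepsilon_V^2=\max_{|L|=1}V(L)$. Let $\omega(P)$ be the least miss rate of a list classifier whose lists all index linearly independent columns of $\Pi$. Call $P$ **$a$-anchored** if there are sets $A_y$ with $\mathbb P_y(A_y)\ge a$ and $\mathbb P_z(A_y)=0$ for $z\ne y$.

**Theorem 3.5 (Accuracy at a Single Instance).** *The following hold with constants depending only on $\Pi,\alpha$ and, where it appears, $a$.*

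*(a) If $N<\infty$ and $N\varepsilon_V\le cn$, then $c\,\varepsilon_V\le\varepsilon^\ast(P)\le C\varepsilon_V$.*

*(b) For every instance and all $n\le N\le\infty$,*
$$\varepsilon^\ast(P)\ge c\Big(\frac1{\sqrt N}+\sqrt{\frac{\omega(P)}n}+\frac1n\Big).$$
*If $P$ is $a$-anchored, the reverse inequality holds with $C$ in place of $c$.*

For one test set, $\omega$ is $K$ times the balanced Bayes error. For $B$ generic test sets it is $K$ times the best balanced top-$B$ error. It is zero when $\Pi$ has rank $K$.

### 3.4 Main Result

The confidence sets in Theorem 3.5 are tailored to $P$. Our main result says when one procedure can do as well over the whole model. For its lower bounds we take $\mathcal X=[0,1]$, which is Borel isomorphic to every uncountable standard Borel space.

**Theorem 3.6 (The Three Regimes).** *Let $\rho$ and $\operatorname{spark}$ be the indices of $\Pi^\circ$. Constants depend only on $\mathcal U,s,a,\alpha$.*

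*(i) Suppose that $s<\rho$ and $\beta+\delta\le c$. At every $P\in\mathcal P(s,a,\beta)$, and for every $\widehat\varphi$ of error at most $\delta$, LACC has accuracy*
$$C\Big(\frac1{\sqrt N}+\sqrt{\frac{\beta+\delta}n}+\frac1n\Big).\tag{6}$$
*LACC is honest and does not use $\beta$, $\delta$ or $\Pi^\circ$. For finite $N$, no honest set has this guarantee with $c$ in place of $C$. The same is true for $N=\infty$ with $\delta=0$.*

*(ii) Suppose that $\rho\le s<\operatorname{spark}$. At every $P\in\mathcal P(s,a,0)$ we have $\varepsilon^\ast(P)\le C(N^{-1/2}+1/n)$, and JLSE has error $o_{\mathbb P}(n^{-1/2})$ whenever $N/n\to\infty$. However, every quantifier $\widehat\Pi_n$ obeys the following limits, even if $N=\infty$. For all $n\ge C$,*
$$\sup_{P\in\mathcal P(s,a,0)}\mathbb P\big(|\widehat\Pi_n-\Pi|\ge cn^{-1/2}\big)\ge\tfrac13.$$
*For every sequence $r_n\to0$, there is a fixed $P\in\mathcal P(s,a,0)$ with*
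$$\limsup_n\mathbb P\big(|\widehat\Pi_n-\Pi|\ge r_nn^{-1/2}\big)\ge\tfrac13.$$

*(iii) Suppose that $s\ge\operatorname{spark}$. Then some fixed $P\in\mathcal P(s,a,0)$, supported on $K+1$ points, has $\varepsilon^\ast(P)\ge cn^{-1/2}$ for all $n\le N\le\infty$.*

**Corollary 3.7 (Number of Test Sets).** *If $K>2s$, then for almost every $\Pi^\circ$ the three regimes are $B\ge2s$, $s\le B<2s$ and $B<s$.*

For $N=\infty$ and $\beta=0$, the worst-case accuracies are as follows.

| Test sets | Set tailored to the instance | One set for the whole model |
|---|---|---|
| $B\ge2s$ | $1/n$ | $1/n$ |
| $s\le B<2s$ | $1/n$ | no better than $n^{-1/2}$ |
| $B<s$ | $n^{-1/2}$ | no better than $n^{-1/2}$ |

The thresholds do not grow with $K$. If classes are confused only in pairs, four generic test sets reduce the labels needed for accuracy $\varepsilon$ from order at least $\varepsilon^{-2}$ to order $\varepsilon^{-1}$.

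The theorem also settles the case of disjoint supports. Chow [2022] excluded it, arguing that efficiency would then require a train set much larger than the test set. This case has $B=s=\rho=1$ and $\operatorname{spark}=2$. By Theorem 3.1, the bound is attained whenever $N=O(n)$. If $N/n\to\infty$, part (ii) with $r_n=(n/N)^{1/4}$ shows that no quantifier attains it at all such instances.

### 3.5 Proof of Main Result

*Proof of Theorem 3.6(i).* Honesty follows from Lemma 3.2. For $n\ge C$, Lemmas 3.4 and 3.3 give (6). For smaller $n$, (6) holds because the parameter space is bounded.

For the lower bound, Theorem 3.5(b) supplies the terms $N^{-1/2}$ and $1/n$. Let $u_1,\dots,u_K$ be uniform densities on disjoint intervals. For small $t>0$, let $P_t$ have matrix $\Pi^\circ$ and densities
$$p_1=(1-t)u_1+tu_2,\qquad p_y=u_y\quad(y\ge2).$$
Apply Lemma 6.2(a) with noise level $t'=c\sqrt{t/n}$, and call the result $P_t'$. Then $\chi^2(p_1'\|p_1)\le t'^2/t=c^2/n$. So the two data laws are within total variation $1/4$, while the matrices differ by at least $\xi t'$.

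If $\beta>0$, take $t=\beta$ and $\widehat\varphi=\varphi$. Then $P_t\in\mathcal P(s,a,\beta)$, and Lemma 6.1 gives the term $\sqrt{\beta/n}$.

If $\delta>0$ and $N<\infty$, take $t=\delta/(2B)$. Use Lemma 6.4 to choose a random set $E$ of $u_2$-probability $t$, and replace the first two densities of $P_t$ by
$$p_1=(1-t)u_1+u_2\mathbb 1_E,\qquad p_2=u_2\mathbb 1_{E^c}/(1-t).$$
The averaged data law can be made within total variation $1/4$ of that of $P_t$. Every resulting instance has disjoint supports, so it lies in $\mathcal P(s,a,0)$. Put $\widehat\varphi=\pi_y^\circ/|\pi_y^\circ|_1$ on the support of $u_y$. This function does not depend on $E$ and is wrong only on $E$, so its error is at most $2Bt=\delta$. Lemma 6.1, applied against $P_t'$, gives the term $\sqrt{\delta/n}$. ∎

*Proof of Theorem 3.6(ii).* Let $P\in\mathcal P(s,a,0)$ have list classifier $S$. Lemma 3.3 with $e=0$ bounds $\varepsilon^\ast(P)$. Now solve (3) and (4) with the true $\Pi$ and the true list probabilities. The resulting $h$ is admissible. As in the proof of Lemma 3.3, $\pi_y^\top h=\pi_y^\top L_y$ almost surely under $p_y$. Thus $\mathsf V=0$ when $N/n\to\infty$, and Theorem 3.1 applies to each entry of $\Pi$.

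For the lower bounds, choose a null vector $\nu$ of $\Pi^\circ$ with $|\nu|_1=1$ and at most $s$ entries of each sign. Take disjoint intervals $A_1,\dots,A_K,I_1,I_2,\dots$, and let $u_I$ be the uniform density on an interval $I$. Put $w_k=w_02^{-k}$ for a small constant $w_0$. Given sets $E_k\subset I_k$ of relative length $\vartheta_k$, define $f:\mathcal X\to\mathbb R_+^K$ by
$$f=\sum_y\Big(1-\frac{w_0|\nu_y|}2\Big)u_{A_y}e_y+\sum_{k\ge1}w_ku_{I_k}\big(\nu^+\mathbb 1_{E_k}+\nu^-\mathbb 1_{E_k^c}\big),$$
where $e_y$ is a coordinate vector. Its vector of masses is
$$z=\mathbf 1+\sum_kw_k(\vartheta_k-\tfrac12)\,\nu.$$
Since $\Pi^\circ z=\mathbf 1$, we obtain an instance by setting $p_y=f_y/z_y$ and $\Pi=\Pi^\circ\operatorname{diag}(z)$. For small $w_0$ it lies in $\mathcal P(s,a,0)$, with $S=\operatorname{supp}f$. Its mixtures $q=\Pi^\circ f$ do not depend on the sets $E_k$, because $\Pi^\circ\nu^+=\Pi^\circ\nu^-$.

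Choose increasing integers $n_k\ge1/w_k$, and put $t_k=(n_kw_k)^{-1/2}/40$. Independently for each $k$, let $\vartheta_k=\frac12\pm t_k$ with a fair sign. Draw $E_k$ as in Lemma 6.4, finely enough that its total variation error at sample size $n_k$ is at most $1/12$.

Fix $k$ and condition on all $E_j$ with $j\ne k$. We compare both signs with the reference instance that has $f=w_ku_{I_k}(\nu^++\nu^-)/2$ on $I_k$. Changing the proportions on $I_k$ from $\frac12$ to $\frac12\pm t_k$ multiplies each nonzero $f_y$ there by $1+2t_k$ or $1-2t_k$. Also $\sum_y\mathbb P_y(I_k)\le w_k$ at the reference instance. By Lemma 6.2(b), this change moves the data law by at most $t_k\sqrt{8n_kw_k}<1/12$. Drawing $E_k$ costs at most another $1/12$.

Hence the data laws given the two signs are within total variation $1/3$. The corresponding matrices differ by $2w_kt_k|\Pi^\circ\operatorname{diag}(\nu)|$. An estimate cannot be within less than half this distance of both. Averaging over the random instance therefore gives
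$$\mathbb E\,\mathbb P\Big(|\widehat\Pi_{n_k}-\Pi|\ge c\sqrt{w_k/n_k}\Big)\ge\tfrac12\big(1-\tfrac13\big)=\tfrac13.$$
Taking $k=1$ and $n_1=n$ proves the first bound. For the second, choose $n_k$ so large that $r_{n_k}\le c\sqrt{w_k}$. By the reverse Fatou lemma, the expected limit superior of the inner probabilities is at least $1/3$. So some fixed instance has the stated property. ∎

*Proof of Theorem 3.6(iii).* Let $U$ index a dependent set of at most $s$ columns of $\Pi^\circ$, and take distinct points $x_0,\dots,x_K$. For $y\in U$, let $p_y$ put mass $a$ at $x_y$ and $1-a$ at $x_0$. For $y\notin U$, put all mass at $x_y$. With $\Pi=\Pi^\circ$, this instance lies in $\mathcal P(s,a,0)$. Every independent list at $x_0$ omits a member of $U$, so $\omega\ge1-a$. Apply Theorem 3.5(b). ∎

*Proof of Corollary 3.7.* For almost every $\Pi^\circ$, all maximal minors are nonzero. If $B\ge K$, both indices are infinite and $B\ge2s$. If $B<K$, then $\operatorname{spark}=B+1$, and $B\ge2s$ gives $\rho\ge(B+1)/2>s$.

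It remains to show that $B<2s$ implies $\rho\le s$. This is the linear case of the van Kampen–Flores theorem [Matoušek, 2003], and we include the argument. The null vectors supported on the first $2s+1$ columns contain a plane. On its unit circle, consider the vectors with more than $s$ positive entries and the vectors with more than $s$ negative entries. These two sets are open, disjoint and exchanged by negation, so they cannot cover the connected circle. Any remaining vector shows that $\rho\le s$. ∎

## 4 A Worked Example

Consider the Gaussian classes in the experiments of Chow [2022], with means $\pm(1,1)^\top$ and identity covariance. We estimate a prevalence equal to $1/2$, with $n$ labels per class and $N/n\to\infty$.

With one test set, (2) gives
$$\mathsf V=\frac{O}{8(1-O)},\qquad O=\int\frac{2p_1p_2}{p_1+p_2}\ge\int\min(p_1,p_2)=2\Phi(-\sqrt2).$$
Hence $\mathsf V>0.023$.

Now add a second test set with any different prevalence. Then $\pi_1^\top h$ and $\pi_2^\top h$ can be chosen separately. Each must have means under $p_1$ and $p_2$ that differ by $1/2$. The Cauchy–Schwarz inequality, which is sharp in the limit of truncated likelihood ratios, gives
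$$\mathsf V=\frac1{4\chi^2(p_2\|p_1)}+\frac1{4\chi^2(p_1\|p_2)}=\frac1{2(e^8-1)}<0.00017.$$
The second test set lowers the limiting variance by a factor of more than $130$. The limit stays positive because Gaussian classes have no pure regions. So full rank alone does not give the rate $1/n$, and some condition like decisiveness is needed.

## 5 Conclusion

We derived and attained the efficiency bound for quantification with several test sets. For anchored classes, the cost of a finite train set is governed by the error of the best list classifier that the prevalence matrix permits. The null vectors of that matrix decide whether the rate $1/n$ is available uniformly, only for a known instance, or not in general.

Our results are statistical and treat $K$ and $B$ as fixed. The constants worsen as the test sets become similar, and Step 1 of LACC takes time exponential in $K$. We leave sharp dependence on $K$ and faster algorithms open.

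## 6 Appendix

### 6.1 Lemmas

**Lemma 6.1 (Indistinguishable Instances).** *Suppose that an honest set has accuracy $\varepsilon$ at every instance of a family with common matrix $\Pi$. If a mixture of their data laws is within total variation $1/2$ of the law of an instance with matrix $\Pi'$, then $\varepsilon\ge|\Pi'-\Pi|$.*

**Lemma 6.2 (Perturbations that Preserve the Mixtures).** *Each of the following leaves $q$ unchanged.*

*(a) For $0<t<\xi$, set $p_1'=(1-t)p_1+tp_2$, $\pi_1'=\pi_1/(1-t)$ and $\pi_2'=\pi_2-t\pi_1/(1-t)$. Then $|\Pi'-\Pi|\ge\xi t$.*

*(b) Let $f_y=p_y(1+g_y)$, where $|g_y|\le1/2$ and $\Pi f=\Pi p$. Set $z_y=\int f_y$, $p_y'=f_y/z_y$ and $\Pi'=\Pi\operatorname{diag}(z)$. Then the data laws are within total variation $\big(2n\sum_y\mathbb E_y[g_y^2]\big)^{1/2}$.*

**Lemma 6.3 (Least Favorable Direction).** *Allow unequal finite sample sizes, with smallest size $n$ and largest test size $N$. Let $|L|=1$, $h=h_L$, and*
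$$g_y=-\pi_y^\top(h-L_y)/n_y,\qquad \widetilde g_b=(h_b-\bar L_b)/N_b.$$
*These functions have mean zero under $p_y$ and $q_b$, and $\sum_yn_y\mathbb E_y[g_y^2]+\sum_bN_b\mathbb E_{q_b}[\widetilde g_b^2]=V(L)$. There is a matrix $\dot\Pi$ with zero row sums such that the following hold, with $C$ depending only on $\Pi$.*

*(a) $\langle L,\dot\Pi\rangle=V(L)$ and $|\dot\Pi|\le\varepsilon_V^2$.*

*(b) $\|h\|_\infty\le C(1+N\varepsilon_V^2)$.*

*(c) The path $\big(\Pi+t\dot\Pi,\ p_y(1+tg_y)\big)$ has mixtures $q_b(1+t\widetilde g_b+t^2R_b)$, where*
$$\|R_b\|_\infty\le C\varepsilon_V^2\max_y\|g_y\|_\infty,\qquad\mathbb E_{q_b}[R_b^2]\le C\varepsilon_V^6/n.$$

**Lemma 6.4 (Fine Splitting).** *Suppose that $p=\vartheta w+(1-\vartheta)w'$ on an interval $I$, for constant vectors $w,w'\ge0$ and $\vartheta\in(0,1)$. Cut $I$ into $M$ equal cells. In each cell, viewed as a circle, choose an independent uniformly rotated arc of relative length $\vartheta$. Let $E$ be the union of the arcs. Replace $p$ by $w$ on $E$ and by $w'$ on $I\setminus E$.*

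*For finite $n,N$, the averaged data law converges in total variation to the original law as $M\to\infty$, at a rate depending only on the number of observations. If $\Pi w=\Pi w'$, then $q$ is unchanged and only the train observations count.*

### 6.2 Proofs

We use two facts repeatedly. First, by Pinsker's inequality, the total variation between product laws is at most $(\frac12\sum_i\chi_i^2)^{1/2}$. Second, densities that are affine in $t$ up to normalization, and independent at $t=0$, stay linearly independent for all but finitely many $t$, because their Gram determinant is a nonzero polynomial. We avoid these values by decreasing $t$ slightly.

*Proof of Lemma 6.1.* Under the mixture, the event $\{\Pi\in\mathcal C,\ \operatorname{diam}\mathcal C\le\varepsilon\}$ has probability at least $1-2\alpha$. The event $\{\Pi'\in\mathcal C\}$ has probability at least $1/2-\alpha$. These sum to more than one, so the events intersect. ∎

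*Proof of Lemma 6.2.* Both constructions satisfy $\Pi'p'=\Pi p$, and integrating shows that the rows of $\Pi'$ sum to one. In (a), the entries stay positive because $\pi_{b1}\le1-\xi<1-t$ and $t<\xi$. The first column alone moves by at least $\xi t$. In (b), $\chi^2(p_y'\|p_y)=\operatorname{Var}_y[g_y]/z_y^2\le4\mathbb E_y[g_y^2]$. ∎

*Proof of Lemma 6.3.* The opening claims follow from admissibility and (1). Let $\dot\Pi$ have columns
$$\dot\pi_y=\Lambda_y-\operatorname{diag}_b(\pi_{by}/N_b)\bar L-\pi_y\pi_y^\top L_y/n_y.$$
Then $\Sigma h=\Lambda p$ becomes
$$\Sigma h=\dot\Pi p+\operatorname{diag}(q_b/N_b)\bar L+\sum_y\frac{p_y}{n_y}\pi_y\pi_y^\top L_y,\tag{7}$$
or equivalently
$$q_b\widetilde g_b=(\dot\Pi p)_b+\sum_y\pi_{by}p_yg_y.\tag{8}$$
Integrating (8) shows that the row sums of $\dot\Pi$ vanish.

For (a), multiply (8) by coordinate $b$ of $h_{L'}$, integrate, and sum over $b$. This gives $\langle L',\dot\Pi\rangle=v(h_{L'},h_L)$, where $v(\cdot,\cdot)$ is the bilinear form of (1). Setting $L'=L$ gives the equality, and Cauchy–Schwarz gives the inequality.

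For (b), display (7) says that $h=\Sigma^{-1}\dot\Pi p+h^{\rm ls}$. Here $h^{\rm ls}(x)$ is the weighted least squares solution $w$ of the equations $w_b=\bar L_b$ and $\pi_y^\top w=\pi_y^\top L_y$, with weights $q_b(x)/N_b$ and $p_y(x)/n_y$. A weighted least squares solution of a system with full column rank lies in the convex hull of the solutions of its nonsingular square subsystems [Ben-Tal and Teboulle, 1990]. Those solutions do not depend on the weights, so $|h^{\rm ls}|\le C$. By (5) and part (a), the other term is at most $N\varepsilon_V^2/\xi$.

For (c), expanding the mixtures and using (8) gives $R_b=\sum_y\dot\pi_{by}p_yg_y/q_b$. Since $q_b\ge\xi|p|_1$, the first bound follows. Cauchy–Schwarz gives
$$\mathbb E_{q_b}[R_b^2]\le\xi^{-1}\varepsilon_V^4\sum_y\mathbb E_y[g_y^2]\le\xi^{-1}\varepsilon_V^6/n.\qquad∎$$

*Proof of Lemma 6.4.* Record the cell of every observation in $I$ and the exact value of every other observation. Every cell keeps its mass under each class, so this record has the original law for every $E$. If the recorded cells are distinct, the independent rotations make the positions within them independent and uniform, as in the original instance. Among $k$ observations, two share a cell with probability at most $k^2/M$. If $\Pi w=\Pi w'$, the test data have the same law for every $E$ and can be omitted. ∎

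*Proof of Theorem 3.1.* Evaluating $nv$ at a fixed admissible function gives $\limsup nV(L)\le\mathsf V$. Each weight in $nv$ is at least $1-o(1)$ times its limit, so $\liminf nV(L)\ge\mathsf V$.

**The pilot.** The cells $G_i$ determine signed measures. Hence the sequences $(\mathbb P_y(G_i))_i$ are linearly independent in $\ell_2$ with weights $2^{-i}$. With at least $m$ points per sample, all empirical sequences have error $O_{\mathbb P}(m^{-1/2})$. The least squares residual has this order at $\Pi$, and therefore at the minimizer. The limiting Gram matrix is nonsingular, so the pilot has error $O_{\mathbb P}(m^{-1/2})$.

**Approximation.** The class distributions are already linearly independent on some $\mathcal A_k$. So there are functions $\psi_z$, measurable on that partition, with $\mathbb E_y[\psi_z]=\mathbb 1\{y=z\}$. For any bounded $h$, the function
$$h^\sharp=h+\sum_y\big(L_y-\mathbb E_y[h]\big)\psi_y$$
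is admissible. By martingale convergence, every admissible function is an $L_2(\bar q)$ limit of partition-measurable functions. Applying the correction to these shows that $\mathsf V$ is also the infimum of $v_\infty$ over admissible partition-measurable functions.

**The learned function.** In Step 2, each empirical distribution on $\mathcal A_k$ has total variation error $O_{\mathbb P}(\sqrt{2^k/m})=O_{\mathbb P}(m^{-2/5})$. So the objective differs from its population version by $O_{\mathbb P}(M^2m^{-2/5})=o_{\mathbb P}(1)$, uniformly in $h$. Every fixed admissible partition-measurable function is eventually feasible. Therefore
$$nv(\widehat h)+M\sum_y\big|\mathbb E_y[\widehat h]-L_y\big|\le\mathsf V+o_{\mathbb P}(1).$$
It follows that $\mathbb E_y[\widehat h]\to L_y$ and $\|\widehat h^\sharp-\widehat h\|_\infty\to0$ in probability. Since $\sqrt{nv}$ is a seminorm and $v(\widehat h^\sharp)\ge V(L)$, we conclude that $nv(\widehat h)\to\mathsf V$ in probability.

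**The limit law.** We have
$$\widehat\theta-\theta=T_{\widehat h}(\Pi)-\sum_y(\widetilde\pi_y-\pi_y)^\top\big(\widehat{\mathbb E}_y[\widehat h]-L_y\big).$$
The sum is $O_{\mathbb P}(n^{-1/2})\,o_{\mathbb P}(1)$. Given $\widehat h$, the variable $\sqrt n\,T_{\widehat h}(\Pi)$ is a sum of independent centered terms bounded by $CM/\sqrt n\to0$. Its variance is $(1+o(1))nv(\widehat h)$. The Lindeberg theorem gives the limit, and Chebyshev's inequality covers the case $\mathsf V=0$.

**The lower bound.** We may assume that $|L|=1$ and $\mathsf V>0$. The admissible functions $\sum_yL_y\psi_y$ show that $\varepsilon_V^2=O(1/n)$. Use the path of Lemma 6.3 with $t=u\sqrt n$ for fixed $u$. Each single-observation likelihood ratio is uniformly within $O(n^{-1/2}+N/n^{3/2})=o(1)$ of one. The terms $t^2R_b$ have mean zero and total variance $O(N/n^2)=o(1)$. A second-order expansion of the logarithm therefore gives the log likelihood ratio
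$$uZ_n-\tfrac12u^2\mathsf V+o_{\mathbb P}(1),\qquad Z_n\xrightarrow{\ d\ }\mathcal N(0,\mathsf V).$$
Along this path, $\sqrt n(\theta_u-\theta)\to u\mathsf V$. For a locally asymptotically normal path with information $i$ and parameter derivative $d$, the minimax theorem bounds the risk below by that of $\mathcal N(0,d^2/i)$ [van der Vaart and Wellner, 1996, Section 3.11]. Here $d=i=\mathsf V$. ∎

*Proof of Lemma 3.2.* We use Theorem 4 of Maurer and Pontil [2009]. For $k\ge2$ i.i.d. variables in $[0,1]$, with probability at least $1-2e^{-\ell}$, the mean exceeds the sample mean by at most $\widehat{\operatorname{sd}}\sqrt{2\ell/k}+7\ell/(3(k-1))$. After rescaling and using both signs,
$$\mathbb P\big(|\widehat{\mathbb E}[f]-\mathbb E[f]|>\operatorname{rad}(f)\big)\le4e^{-\ell}.$$
Each of the $BK$ variables $T_{h^j}(\Pi)$ is a signed sum of $B+K$ such deviations. A union bound proves honesty.

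Write $T$ and $W$ for the vectors with entries $T_{h^j}$ and $W_j$. Then
$$T(\Pi')-T(\Pi)=-\widehat A\operatorname{vec}(\Pi'-\Pi),$$
where $\widehat A$ has entries $\widehat{\mathbb E}_y[h_b^j]$ and $\mathbb E|\widehat A-I|\le C\tau$. Since $\operatorname{rad}$ is a seminorm,
$$|W(\Pi')-W(\Pi)|\le|\Pi'-\Pi|\sum_{j,y,b}\operatorname{rad}_y(h_b^j),$$
and the last sum has expectation at most $C\tau$. By Markov's inequality, both this sum and $|\widehat A-I|$ are at most $1/4$ with probability at least $1-\alpha/8$. On this event, every $\Pi'\in\mathcal C$ satisfies
$$\tfrac34|\Pi'-\Pi|\le|T(\Pi)|+|W(\Pi')|\le|T(\Pi)|+|W(\Pi)|+\tfrac14|\Pi'-\Pi|.$$
Finally, $\mathbb E|T(\Pi)|+\mathbb E|W(\Pi)|\le C\big(\max_j\sqrt{v(h^j)}+H/n\big)$. Apply Markov's inequality again. ∎

*Proof of Lemma 3.3.* With probability at least $1-\alpha/4$, all empirical list frequencies in Step 3 are within $Cn^{-1/2}$ of their means. We work on this event.

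The matrix $(\mathbb P_y(S=\{z\}))_{y,z}$ has diagonal entries at least $a$, and its other entries sum to at most $e$. Its inverse is therefore bounded, which gives $|\widetilde\Pi-\Pi|\le Cn^{-1/2}$. For $U\ni y$ we also have
$$\big|\widetilde P_y(U)-\mathbb P_y(S=U)\big|\le C(e+n^{-1/2}).$$
Thus each system (3) has smallest singular value at least $\kappa/2$, and $\widetilde P_y(\{y\})\ge a/2$. It follows that $H\le C$. By (4), $|\mathbb E_y[h^j]-L_y^j|\le C(e+n^{-1/2})$, so the condition of Lemma 3.2 holds.

Multiply (4) by $\widetilde\pi_y^\top$. Its weights sum to one, so (3) also holds for $U=\{y\}$. Consequently, whenever $y\in S(x)$,
$$\pi_y^\top h^j(x)-\widetilde\pi_y^\top L_y^j=(\pi_y-\widetilde\pi_y)^\top h^j(x)=O(n^{-1/2}).$$
Elsewhere the left side is bounded, and this happens with $p_y$-probability at most $e$. Hence $\operatorname{Var}_y[\pi_y^\top h^j]\le C(e+1/n)$, and
$$v(h^j)\le C\big(1/N+e/n+1/n^2\big).$$
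Apply Lemma 3.2. ∎

*Proof of Lemma 3.4.* Put $m_y=|\pi_y|_1\in[\xi,B]$. Let $D$ have columns $d_y=\pi_y/m_y$, and set $\eta_y=m_yp_y/\bar q$. Then $\eta(x)$ is a probability vector, $\varphi=D\eta$, and $p_y\le\bar q/\xi$. By the choice of $\mathcal U$,
$$|D\nu|_1\ge(\kappa/B)|\nu|_1\tag{9}$$
whenever $\nu$ has at most $s$ entries of each sign.

Let $S^\ast$ be the classifier that places $P$ in $\mathcal P(s,a,\beta)$. Let $\eta^\ast$ be $\eta$ with its entries outside $S^\ast$ set to zero. Define
$$r=|\widehat\varphi-\varphi|_1+2|\eta-\eta^\ast|_1,\qquad\text{so that}\qquad\int r\,\bar q\le\delta+2B\beta.$$

**A good candidate exists.** On $\{S^\ast=\{y\}\}$ we have $|\eta-e_y|_1=2|\eta-\eta^\ast|_1$, and hence $|\widehat\varphi-d_y|_1\le r$. By Markov's inequality, $\mathbb P_y(|\widehat\varphi-d_y|_1\le C\zeta)\ge a/2$. By the choice of $J$, with probability at least $1-\alpha/8$ some candidate has every column of $\widehat D$ within $C\zeta$ of the corresponding column of $D$. Call it good.

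**It decodes accurately.** The vector $\eta^\ast(x)$ is feasible in Step 1, so the good candidate satisfies
$$|\widehat D\widehat\eta-\widehat\varphi|_1\le|\widehat D\eta^\ast-\widehat\varphi|_1\le C\zeta+r.$$
Thus $|D(\widehat\eta-\eta^\ast)|_1\le C(\zeta+r)$. Both $\widehat\eta$ and $\eta^\ast$ are nonnegative with at most $s$ nonzero entries, so (9) applies to their difference. This gives
$$|\widehat\eta-\eta|_1\le C(\zeta+r).\tag{10}$$

**Its threshold is small.** On $\{S^\ast=\{y\}\}$, (10) gives $1-\widehat\eta_y\le C(\zeta+r)$. By Markov's inequality, there is $t^\ast\le C\zeta<1/2$ with $\mathbb P_y(\widehat\eta_y\ge1-t^\ast)\ge3a/4$ for all $y$.

Condition on the first $J$ points of each class and apply the Dvoretzky–Kiefer–Wolfowitz inequality. With probability at least $1-\alpha/8$, all $KJ^K$ empirical distribution functions used for the thresholds are uniformly within $a/4$ of the true ones. Then every retained candidate is $(a/4)$-decisive, and the good candidate is retained with $t\le t^\ast$.

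For either type of list, $\sum_{y\notin S(x)}\eta_y(x)\le t+|\widehat\eta(x)-\eta(x)|_1$. Integrating against $\bar q$ and using (10), the good candidate has miss rate at most $C\zeta$.

**Selection.** Suppose Step 2 uses $k$ points per class. The miss count $Z$ of a candidate has mean $k\operatorname{miss}(S)$ and variance at most its mean. By Chebyshev's inequality and a union bound over $J^K$ candidates, with probability at least $1-\alpha/4$ all of them satisfy
$$|Z-k\operatorname{miss}(S)|\le\tfrac12k\operatorname{miss}(S)+C.$$
So the selected miss rate is at most three times that of the good candidate, plus $C/n$. ∎

*Proof of Theorem 3.5(a).* Write $\varepsilon=\varepsilon_V$. Lemma 2.1, applied to a coordinate matrix, gives $N\varepsilon^2\ge\xi(1-\xi)$. The hypothesis gives $\varepsilon\le c$ and $N\varepsilon^2/n\le c\varepsilon$. So Lemma 6.3(b) yields $\|h_L\|_\infty\le CN\varepsilon^2\le Cn\varepsilon$ for $|L|=1$.

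For the upper bound, run Step 4 with $h^j=h_{L^j}$. These functions are admissible, with $v(h^j)\le\varepsilon^2$ and $H/n\le C\varepsilon$. Also
$$\operatorname{Var}_y[h_b^j]\le\operatorname{Var}_{q_b}[h_b^j]/\xi\le N\varepsilon^2/\xi.$$
Thus $\tau$ is small, and Lemma 3.2 gives accuracy $C\varepsilon$.

For the lower bound, choose $|L|=1$ with $V(L)=\varepsilon^2$. Use the path of Lemma 6.3 at $t=c_1/\varepsilon$, for a small constant $c_1$. Then $t\|g_y\|_\infty\le Cc_1$ and $t|\dot\Pi|\le c_1\varepsilon$, so the path gives a valid instance. The $\chi^2$ divergences of all observations sum to at most
$$2t^2\varepsilon^2+CNt^4\varepsilon^6/n\le Cc_1^2.$$
The matrix moves by at least $tV(L)=c_1\varepsilon$. Apply Lemma 6.1. ∎

*Proof of Theorem 3.5(b).* We apply Lemma 6.1 once for each term.

For $N^{-1/2}$, add $t$ to $\pi_{11}$ and subtract it from $\pi_{12}$. Then $\chi^2(q_1'\|q_1)\le2t^2/\xi$, and we take $t=\xi/(2\sqrt N)$.

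For $1/n$, use Lemma 6.2(a) with $t=\xi/(2n)$. The data laws are within total variation $nt\le1/2$.

For $\sqrt{\omega/n}$, call a minimal dependent set of columns a circuit. For a circuit $U$, put $f_U=\min_{y\in U}p_y$. At each $x$, scan the classes in decreasing order of $p_y(x)$, and keep a class if the kept columns stay independent. Each omitted $y$ forms a circuit $U$ with classes kept before it, and $p_y(x)=f_U(x)$. Different omitted classes give different circuits. Hence $\omega\le\sum_U\int f_U$, and some circuit has $o:=\int f_U\ge2^{-K}\omega$.

If $no<1$, the term $1/n$ already dominates. Otherwise, let $\nu$ be a null vector supported on $U$ with $|\nu|_1=1$. Apply Lemma 6.2(b) to $f=p+t\nu f_U$ with $t=(no)^{-1/2}/4$. Since $\sum_y\mathbb E_y[g_y^2]\le t^2o$, the total variation is below $1/2$. The matrix moves by $to\,|\Pi\operatorname{diag}(\nu)|\ge c\sqrt{\omega/n}$.

Now let $P$ be $a$-anchored. We may assume that the sets $A_y$ are disjoint and that $n\ge C$. Take a list classifier attaining $\omega$, and set it equal to $\{y\}$ on $A_y$. This makes it $a$-decisive without increasing its miss rate. If $\omega\le c$, Lemma 3.3 gives the upper bound. If $\omega>c$, run Step 4 with the admissible functions $e_b\mathbb 1_{A_y}/\mathbb P_y(A_y)$. Lemma 3.2 then gives accuracy $Cn^{-1/2}\le C\sqrt{\omega/n}$. ∎
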